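# A One-Identity Approach to the Unbiasedness of the Gradient Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient critic of Tosatto et al. (2022) estimates the derivative of the action-value function from off-policy data. Their main theorem states that its temporal-difference (TD) fixed point is exact when the action values of all the parameterized policies are linear in the features. The original proof identifies the value critic through changes of basis and then differentiates it through a matrix inverse. In this paper, we hold the TD solver fixed at the current policy and let only the true action values vary. This yields one identity. Evaluating it shows that the value critic is exact, and differentiating it shows that the gradient critic is exact. We also give a short, self-contained proof of the accompanying error bound, with smaller constants.

## 1. Introduction

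The policy gradient theorem (Sutton et al., 2000) averages over states visited by the target policy, which makes it difficult to use with data collected by another policy. Tosatto et al. (2022) avoid reweighting these states by learning a *gradient critic*, a TD estimate of $\nabla_\theta Q^{\pi_\theta}$. Their main result (Theorem 2, Perfect Features) shows that this estimate has no bias under linear realizability, for any sampling distribution at which the TD matrix is invertible. Their Theorem 1 (Error Analysis) bounds the bias when realizability fails.

For a single policy, linear TD is well understood. Scherrer (2010) describes its fixed point as an oblique projection and notes that it recovers any representable value function. Wu et al. (2025) also cover singular systems. Error bounds are given by Tsitsiklis and Van Roy (1997), Yu and Bertsekas (2010), Kolter (2011) and Amortila et al. (2023).

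The passage from values to gradients has required a separate argument. Tosatto et al. prove that the gradient critic is the derivative of the TD value critic. Ni et al. (2022) study a related finite-horizon estimator under the stronger assumption of Bellman completeness. They show that the gradient is representable and use the Bellman equation that it satisfies. We are not aware of a later proof of the Perfect Features theorem.

In this work, we obtain both critics from the same identity, so that the main theorem needs none of these intermediate results. The idea of deriving a gradient from an exact comparison of two policies comes from sensitivity analysis (Cao, 2009). Our observation is that, under realizability, the comparison stays exact when the Bellman resolvent is replaced by the off-policy TD solver. We keep the theorem numbers of Tosatto et al. The proof of Theorem 2 uses only the definitions and the cancellation in Section 3, and it can be read independently of Lemma 1 and Theorem 1.

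## 2. The Issue of a Moving Fixed Point

Take finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a reward $r$, transition probabilities $p$, a discount $\gamma\in[0,1)$, and a policy $\pi_\theta$ that is differentiable in $\theta\in\mathbb R^{n_p}$. Functions on $\mathcal S\times\mathcal A$ are treated as column vectors. The action values are determined by

$$Q_\theta=r+\gamma P_\theta Q_\theta,\qquad P_\theta\big((s,a),(s',a')\big)=p(s'|s,a)\,\pi_\theta(a'|s'). \tag{1}$$

Since $P_\theta$ is stochastic, $I-\gamma P_\theta$ is invertible, and $Q_\theta$ is differentiable by Cramer's rule.

From now on, $\theta$ is fixed. We write $P=P_\theta$, $Q=Q_\theta$ and $L=I-\gamma P$, and we let $\Gamma=\nabla_\theta Q_\theta$ be the matrix with columns $\Gamma_i=\partial_iQ$. The score is the row vector $\sigma(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Where $\pi_\theta(a|s)=0$, its gradient also vanishes, and we set $\sigma(s,a)=0$. Hence $P(g\sigma_i)=(\partial_iP)g$ for every function $g$, with products of functions taken pointwise.

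**The Two Critics.** Draw $X=(S,A)$ from a behavior distribution $d(s,a)=\mu_\beta(s)\beta(a|s)$, and draw $X'$ from $P(X,\cdot)$. The gradient critic has features $\phi$ and the value critic has features $\psi$. These form the rows of matrices $\Phi$ and $\Psi$, whose column spaces we denote by $\operatorname{span}\Phi$ and $\operatorname{span}\Psi$. The TD fixed points of Tosatto et al. are

$$
\begin{aligned}
\hat Q&=\Psi\,\mathbf C^{-1}\,\mathbb E[\psi(X)r(X)], & \mathbf C&=\mathbb E\big[\psi(X)(\psi(X)-\gamma\psi(X'))^\top\big],\\
\hat\Gamma&=\gamma\,\Phi\,\mathbf A^{-1}\,\mathbb E[\phi(X)\hat Q(X')\sigma(X')], & \mathbf A&=\mathbb E\big[\phi(X)(\phi(X)-\gamma\phi(X'))^\top\big].
\end{aligned}\tag{2}
$$

**The Existing Proof.** With $\Psi=\Phi$, the original argument has two stages. The first chooses bases among the rows of $\Phi$ and of $L\Phi$ to show that $\hat Q=Q$ at every parameter. The second (their Lemma 2) differentiates $\mathbf A^{-1}$ to show that $\hat\Gamma=\nabla_\theta\hat Q$. Known facts about TD shorten the first stage. The second stage remains, because the TD system is solved anew as the policy moves. We will solve it at one policy only.

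## 3. Both Critics Using a Fixed Solver

Let $D=\operatorname{diag}(d)$. Conditioning on $X$ gives $\mathbb E[\phi(X)g(X')]=\Phi^\top DPg$, and likewise for $\psi$. In particular, $\mathbf A=\Phi^\top DL\Phi$ and $\mathbf C=\Psi^\top DL\Psi$. For a feature matrix $F$, define the *TD solver*

$$K_F=F\,(F^\top DLF)^{-1}F^\top D$$

whenever the inverse exists. In this notation, the definitions (2) read

$$\hat Q=K_\Psi r,\qquad \hat\Gamma_i=\gamma K_\Phi P(\hat Q\sigma_i)=\gamma K_\Phi(\partial_iP)\hat Q. \tag{3}$$

Cancelling the inverse gives $K_FLF=F$, that is,

$$K_FLv=v\qquad\text{for all }v\in\operatorname{span}F. \tag{4}$$

This is the projection property used by Scherrer (2010). It does not require $d$ to have full support.

## 4. Exact Estimation Under Realizability

In this section we first bound the bias for general features, and then prove the main theorem.

Write $\langle f,g\rangle=f^\top Dg$ and $\|f\|^2=\sum_x d(x)|f(x)|^2$, where $|\cdot|$ is the Euclidean norm if $f$ is vector-valued. Let $\Pi_F$ be the orthogonal projection onto $\operatorname{span}F$, applied column by column. The best approximation error is

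$$\varepsilon_F(f)=\min_W\|FW-f\|=\|f-\Pi_Ff\|.$$

**Assumption 1** (for Lemma 1 and Theorem 1 only).

1. The chain induced by $\pi_\theta$ has a stationary state distribution $\mu$ for which $h(s,a)=\sqrt{\mu(s)\pi_\theta(a|s)/d(s,a)}$ is everywhere finite and positive. We set $\kappa=\max h/\min h$.
2. Each $F\in\{\Phi,\Psi\}$ has independent columns and satisfies the condition of Kolter (2011): $\|\Pi_FPv\|\le\|v\|$ for all $v\in\operatorname{span}F$.

The following lemma allows TD to be run with an inexact reward $c$, so it applies to both critics.

**Lemma 1 (TD with an Inexact Reward).** *Under Assumption 1, let $F\in\{\Phi,\Psi\}$ and $\alpha=1+\gamma\kappa/(1-\gamma)$. Then $K_F$ exists, and all $f,c:\mathcal S\times\mathcal A\to\mathbb R^k$ satisfy*

$$\|K_Fc-f\|\le\alpha\,\varepsilon_F(f)+\frac{\|c-Lf\|}{1-\gamma}.$$

**Theorem 1 (Error Analysis).** *Under Assumption 1, with $b=\max_{s,a,i}|\sigma_i(s,a)|$,*

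$$\|\hat\Gamma-\Gamma\|\le\alpha\,\varepsilon_\Phi(\Gamma)+\frac{\gamma\sqrt{n_p}\,b\,\kappa\,\alpha}{1-\gamma}\,\varepsilon_\Psi(Q).$$

Both proofs are in Appendix A.1.

**Remark:** Since $\alpha\le(1+\gamma\kappa)/(1-\gamma)$, this implies the original bound, whose two coefficients are $(1+\gamma\kappa)/(1-\gamma)$ and $\gamma n_pb\kappa(1+\gamma\kappa)^2/(1-\gamma)^2$. We read two hypotheses as the original proof uses them: $b$ is the largest absolute score, and Kolter's condition holds for both feature maps. Appendix A.2 shows that the bound is false if either reading is dropped.

### 4.1 Shared Features

We now drop Assumption 1 and give the two critics the same features.

**Theorem 2 (Perfect Features).** *Let $\Psi=\Phi$ and let $\mathbf A$ be invertible at $\theta$. Suppose that $Q_{\theta'}\in\operatorname{span}\Phi$ for all $\theta'$ in a neighborhood of $\theta$. Then*

$$\hat Q(s,a)=Q_\theta(s,a)\quad\text{and}\quad\hat\Gamma(s,a)=\nabla_\theta Q_\theta(s,a)\qquad\forall s\in\mathcal S,\ a\in\mathcal A.$$

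*Proof.* Keep $K=K_\Phi$ and $P$ fixed at $\theta$. For $\theta'$ near $\theta$, Equation (4) and then the Bellman equation (1) give

$$Q_{\theta'}=K(I-\gamma P)Q_{\theta'}=Kr+\gamma K(P_{\theta'}-P)\,Q_{\theta'}. \tag{5}$$

Setting $\theta'=\theta$ gives $Q=Kr=\hat Q$. Differentiating in $\theta'_i$ at $\theta'=\theta$, where the factor $P_{\theta'}-P$ vanishes, gives

$$\partial_iQ=\gamma K(\partial_iP)Q=\gamma K(\partial_iP)\hat Q=\hat\Gamma_i.\qquad\blacksquare$$

The original theorem assumes realizability at every parameter, and also that the rows of $\Phi$ and of $L\Phi$ each span the feature space. It is therefore contained in the statement above. The two spanning conditions in fact follow from the invertibility of $\mathbf A=\Phi^\top D(L\Phi)$.

Unbiasedness of the policy gradient estimate follows by the product rule. With $S_0$ drawn from the start distribution, $A_0\sim\pi_\theta(\cdot|S_0)$ and $J(\theta)=(1-\gamma)\mathbb E[Q_\theta(S_0,A_0)]$, we have

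$$\nabla_\theta J=(1-\gamma)\,\mathbb E\big[(Q\sigma+\Gamma)(S_0,A_0)\big]=(1-\gamma)\,\mathbb E\big[(\hat Q\sigma+\hat\Gamma)(S_0,A_0)\big].$$

With $L^{-1}$ in place of $K$, Equation (5) is the action-value form of the performance difference formula (Kakade and Langford, 2002; Cao, 2009). That formula only needs to undo $L$ on the action values being compared. Every TD solver does so on the feature span, which explains why the sampling distribution has no effect.

## 5. Conclusion and Future Work

Under realizability, the value critic and the gradient critic are the terms of order zero and one in Equation (5). Reading them off requires no choice of basis, no derivative of the TD solution, and no gradient Bellman equation. The same solver also gives the error bound for imperfect features. Like the original theorems, these results concern population fixed points. A natural next step is to apply the comparison to an empirical solver and study the error from finitely many samples.

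## A. Supplement to the Error Analysis

We prove Lemma 1 and Theorem 1 in Appendix A.1, and examine their hypotheses in Appendix A.2.

### A.1 Bias with Imperfect Features

The bound on $P$ below is the one in Tsitsiklis and Van Roy (1997) and Kolter (2011). The error decomposition for $c=Lf$ appears in Amortila et al. (2023). Allowing an inexact reward follows the pattern of Strang's lemma for Galerkin methods (Strang, 1972). We prove each step.

*Proof of Lemma 1.* Write $K=K_F$. The two norm bounds are proved for scalar $g$. They extend to vector-valued $g$ by summing squares over columns.

**Bound on $P$.** The distribution $h^2d=\mu\pi_\theta$ is stationary for $P$, so Jensen's inequality gives $\|h\,Pg\|\le\|hg\|$. Hence

$$\|Pg\|\le\kappa\|g\|. \tag{6}$$

**Bound on $K$.** For $v\in\operatorname{span}F$, Kolter's condition gives

$$\langle v,Lv\rangle=\|v\|^2-\gamma\langle v,\Pi_FPv\rangle\ge(1-\gamma)\|v\|^2.$$

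Since $d>0$ and $F$ has independent columns, $F^\top DLF$ is invertible. For $v=Kg$ we have $F^\top DLv=F^\top Dg$, so $\langle v,Lv\rangle=\langle v,g\rangle\le\|v\|\,\|g\|$. Hence

$$\|Kg\|\le\frac{\|g\|}{1-\gamma}. \tag{7}$$

**Collecting the bounds.** Put $e=f-\Pi_Ff$. Then $Ke=0$ because $F^\top De=0$, and $KLf-f=KLe-e$ by (4). Therefore

$$Kc-f=K(c-Lf)-\gamma KPe-e.$$

The triangle inequality, with (6), (7) and $\|e\|=\varepsilon_F(f)$, gives the claim. $\blacksquare$

*Proof of Theorem 1.* Since $LQ=r$, Lemma 1 with $(F,f,c)=(\Psi,Q,r)$ gives

$$\|\hat Q-Q\|\le\alpha\,\varepsilon_\Psi(Q).$$

Next, take $c=\gamma P(\hat Q\sigma)$, so that $\hat\Gamma=K_\Phi c$ by (3). Differentiating (1) gives $L\Gamma=\gamma P(Q\sigma)$. Using (6) and $|\sigma(s,a)|\le\sqrt{n_p}\,b$,

$$\|c-L\Gamma\|=\gamma\big\|P\big((\hat Q-Q)\sigma\big)\big\|\le\gamma\kappa\sqrt{n_p}\,b\,\alpha\,\varepsilon_\Psi(Q).$$

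Lemma 1 with $F=\Phi$, $f=\Gamma$ and this $c$ completes the proof. $\blacksquare$

### A.2 The Hypotheses of the Error Bound

Consider one state and two actions, with $\gamma=0.9$ and $\pi_\theta(a_1)=q=1/(1+e^\theta)$. The scores are $-(1-q)$ and $q$. Let $\Phi=(1,1)^\top$, which satisfies Kolter's condition because $P\Phi=\Phi$. Both $\Gamma$ and $\hat\Gamma$ are constant functions:

$$\Gamma=9q(1-q)\big(r(a_2)-r(a_1)\big),\qquad\hat\Gamma=9q(1-q)\big(\hat Q(a_2)-\hat Q(a_1)\big).$$

In particular, $\varepsilon_\Phi(\Gamma)=0$.

**The Score Bound.** The original statement prints $b=|\max\sigma_i(s,a)|$, while its proof uses the supremum norm. Take $\Psi=\Phi$, $d=\pi_\theta$ and $r=(0,1)^\top$. Then $\kappa=1$ and $\hat\Gamma=0$, so the error is $9q(1-q)$. The printed definition gives $b=q$, and $\varepsilon_\Psi(Q)=\sqrt{q(1-q)}$. The resulting bound is $O(q^{3/2})$, which fails for small $q$.

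**The Value Features.** The original proof also applies Kolter's bound to the value critic. Without a condition on $\Psi$, the singularity described by Scherrer (2010) and Kolter (2011) can occur. Take $q=1/2$, $d=(0.9,0.1)$, $r=(1,1)^\top$ and $\Psi=(1,x)^\top$. Then

$$\mathbf C(x)=0.9+0.1x^2-0.45(0.9+0.1x)(1+x),\qquad \hat Q(a_2)-\hat Q(a_1)=\frac{(x-1)(0.9+0.1x)}{\mathbf C(x)}.$$

Since $\mathbf C(1)>0>\mathbf C(2)$, there is a root in $(1,2)$, and $\|\hat\Gamma-\Gamma\|\to\infty$ as $x$ approaches it. The right-hand side of the bound stays bounded, because $\kappa=3$, $b=1/2$ and $\varepsilon_\Psi(Q)\le\|Q\|=10$.

## B. Extension to General State-Action Spaces

The proof of Theorem 2 also applies to general measurable spaces. Suppose that $r$ and $\phi$ are bounded, and regard $P_{\theta'}$ as an operator on bounded measurable functions with the supremum norm. Suppose also that $t\mapsto P_{\theta+te_i}$ is differentiable at $0$ in operator norm, with derivative $g\mapsto P(g\sigma_i)$, where $e_i$ is the $i$-th coordinate vector.

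The solver $Kg=\phi^\top\mathbf A^{-1}\mathbb E[\phi(X)g(X)]$ is bounded and satisfies (4). Thus (5) holds and gives $Q=\hat Q$. The Bellman equation yields

$$\|Q_{\theta'}-Q\|_\infty\le\frac{\gamma\,\|P_{\theta'}-P\|_{\mathrm{op}}\,\|r\|_\infty}{(1-\gamma)^2}.$$

Subtracting $Q=Kr$ from (5), dividing by $t$ and letting $t\to0$, we obtain the uniform limit

$$\frac{Q_{\theta+te_i}-Q}{t}=\gamma K\,\frac{P_{\theta+te_i}-P}{t}\,Q_{\theta+te_i}\;\longrightarrow\;\gamma KP(\hat Q\sigma_i)=\hat\Gamma_i.$$
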